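# Ordinary SGD with Label-Blind Augmentation Is a Universal Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite classifier trained by gradient descent can be written exactly as a kernel machine whose kernel is built along the training path. We show that this places no computational limit on what a standard network can learn. Consider a fully connected two-layer ReLU network with Gaussian initialization, with both layers trained by constant-step SGD on the cross-entropy loss. For every polynomial-time algorithm that outputs two-layer networks, we construct a random affine data augmentation under which SGD matches the algorithm's risk. The augmentation never sees the labels, alters an arbitrarily small fraction of the inputs, and works for every distribution in which neither class is negligible. If the trained network is read out autoregressively, SGD matches every polynomial-time learning algorithm. Earlier universality theorems engineered the architecture and the initial weights. As consequences, we obtain an exponential gap between path kernels and all label-independent kernels, and show that the exact path kernel can give almost no credit to the examples that determine the classifier.

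## 1 Introduction

This paper studies how much a finite network trained by gradient descent can learn. Building on Domingos (2020), Bell et al. (2023) proved that such a classifier is exactly a kernel machine. Their *exact path kernel* (EPK) integrates inner products of gradients along the discrete training path. They proposed it as a tool for explaining generalization and for tracing predictions back to training points. Behind this proposal is a basic question: does a trained network share the limitations of a kernel method, or does it only share the formula?

For engineered networks the answer is known. SGD can emulate any efficient learning algorithm if the algorithm is wired into the architecture and the initial weights (Abbe and Sandon, 2020; Abbe et al., 2021). These constructions do not apply to a fully connected network with random weights. It has therefore remained plausible that standard networks are far weaker than general learning algorithms.

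We show that they are not, once the designer may choose a data augmentation. The augmentation is a distribution over affine maps, fixed before any data are seen and sampled independently of both input and label. Kernel methods gain no comparable power from the same freedom.

Our contributions are as follows.

1. We prove that ordinary SGD on a randomly initialized two-layer ReLU network reproduces, on every input, the output of any efficient two-layer learner that treats the two labels symmetrically (Theorem 3.4).
2. We remove the symmetry requirement at the level of risk. One augmentation competes with all short programs at once (Theorem 3.5).
3. We extend the result to learners with arbitrary circuit hypotheses, using autoregressive readout and no intermediate supervision (Theorem 3.6).
4. We show that path kernel machines can be exponentially stronger than machines with label-independent kernels, and that their terms need not measure the importance of training examples (Section 4).

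## 2 Related Work

Very wide networks can behave like kernel machines with a kernel fixed at initialization (Jacot et al., 2018). Path kernels give a representation at finite width by letting the kernel depend on training (Domingos, 2020; Chen et al., 2021; Bell et al., 2023). Closely related sums of gradient inner products are used for data attribution (Pruthi et al., 2020).

Networks are known to outperform fixed kernels on particular distributions (Allen-Zhu and Li, 2019; Daniely and Malach, 2020). In the other direction, Karchmer and Malach (2025) relate distribution-free gradient learning with coarse gradients to random features. Feldman et al. (2026) asked whether everything that a benign network learns under every distribution can also be learned by a linear model. Patel (2026) answered their statistical query version negatively. Distribution-free separations between learned and fixed features appear in Barzilai (2026) and in arXiv:2612.26136.

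A separation shows that networks can learn something beyond kernels. Our aim is to show that they can learn everything that is efficiently learnable. Section 3.5 compares our construction with the closest earlier ones.

## 3 Theoretical Results

Examples $(x,y)$ are drawn from a distribution $\mu$ on $\{\pm1\}^d\times\{\pm1\}$. The labels may be noisy. We call $\mu$ *$\varepsilon$-balanced* if each label has probability at least $\varepsilon$. If this fails, a constant classifier already has error below $\varepsilon$. Write $[u]_+=\max(u,0)$.

**Definition 3.1 (Standard training).** The network is
$$f_\theta(z)=\sum_{j=1}^k a_j[w_j\cdot z]_+,\qquad z\in\mathbb R^D,$$
with independent initial weights $w_j\sim N(0,I/D)$ and $a_j\sim N(0,1/k)$. With $\ell(u)=\ln(1+e^{-u})$, all weights follow
$$\theta_{t+1}=\theta_t-\eta\,\nabla_\theta\,\ell\big(y_tf_{\theta_t}(z_t)\big),\qquad t=0,\dots,T-1 .$$
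The derivative of the ReLU at zero is taken to be zero.

**Definition 3.2 (Label-blind augmentation).** Let $\operatorname{pad}(x)=(\Gamma x,0,\dots,0)\in\mathbb R^D$, where $\Gamma>0$. An *augmentation of rate $\varepsilon$* is a distribution on finitely many affine maps $\mathbb R^d\to\mathbb R^D$ that gives probability at least $1-\varepsilon$ to $\operatorname{pad}$. Training uses $z_t=\Phi_t(x_t)$, where the maps $\Phi_t$ and the examples $(x_t,y_t)\sim\mu$ are all drawn independently. The trained predictor is
$$\hat f(x)=f_{\theta_T}(\operatorname{pad}(x)).$$

A *setup* consists of $k,D,T,\eta,\Gamma$ and an augmentation of rate $\varepsilon$. Given a size parameter $n$, the setup is *polynomial* if:

- $k,D,T,1/\eta,\Gamma$ and the number of maps are at most $(n/\varepsilon)^{C}$ for an absolute constant $C$;
- all coefficients and probabilities are dyadic rationals with $O(\log(n/\varepsilon))$ bits.

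Every setup below can be computed from the learner in polynomial time.

### 3.1 Simulating Efficient Learners

For $q$ a power of two, let $\mathcal N_{d,q}$ be the set of networks
$$h(x)=\frac1q\sum_{\rho=1}^q\Big([u^{+}_\rho\cdot x]_+-[u^{-}_\rho\cdot x]_+\Big),\qquad u^\pm_\rho\in\{-q,\dots,q\}^d. \tag{1}$$

This normal form loses nothing. Take a two-layer network with $k_0$ units and real weights bounded by an integer $H$. Split each unit into $H^2$ equal copies and round. For $q\ge k_0H^2$, this gives a member of $\mathcal N_{d,q}$ within uniform distance $k_0H^2d/q$. Biases are handled by a constant coordinate of $x$, and any fixed Boolean features can be appended to $x$.

**Definition 3.3 (Learner).** A *learner of size $n$* is a Boolean circuit $A$ with at most $n$ gates that maps a sample $S$ to the weights of a network $A(S)\in\mathcal N_{d,q}$. A *sample* consists of $m$ independent examples from $\mu$ and $m$ fair coins. We require $d,m,q\le n$. Let $\bar S$ be $S$ with all labels negated. The learner is *odd* if replacing $S$ by $\bar S$ exchanges $u^+$ and $u^-$.

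The computation inside $A$ is unrestricted. It may be Gaussian elimination, semidefinite programming or lattice reduction.

**Theorem 3.4 (Simulation).** *For every odd learner $A$ of size $n$ and every $\varepsilon\in(0,1/2)$, there is a polynomial setup with the following property. For every $\varepsilon$-balanced $\mu$, the training run can be coupled with a sample $S$ from $\mu$ so that, with probability at least $1-\varepsilon$,*
$$\max_{x\in\{\pm1\}^d}\big|\hat f(x)-A(S)(x)\big|\le\varepsilon .$$

*Proof sketch.* We treat the incoming weights of each hidden neuron as a memory, and each augmented input as an instruction. The ReLU tests a linear condition on the memory. If the condition holds, the gradient step writes to the memory.

We control neither the order of the instructions nor the sign of a write, which depends on the label and on the neuron's output weight. The cross-entropy loss repairs the signs. After one write, the neurons that moved in the intended direction are inactive. Those that moved the wrong way all have output weights of one sign, so they alone determine the prediction on that instruction. The next mistakes therefore push exactly these neurons back. Each instruction acts as a one-way latch.

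From latches we build four stages. Each neuron first extracts private random bits from its initial weights. Next, all neurons record the same $m$ examples. Each neuron then evaluates the circuit $A$. Finally, each neuron uses its random bits to select one unit of $A(S)$ and copies that unit into its weights on the coordinates of $\operatorname{pad}(x)$. The output layer averages these copies. The full proof is in Appendices A.1–A.5. ∎

**Remark 1.** Some symmetry assumption is necessary for a simulation. Negating all labels and all initial output weights negates the trained network, and the initialization is symmetric. At the level of risk the assumption can be dropped.

**Theorem 3.5 (One setup for many learners).** *Let $\operatorname{Risk}(h)$ be either $\Pr_\mu[yh(x)\le0]$ or $\mathbb E_\mu\,\ell(yh(x))$. Let $A_1,\dots,A_n$ be any learners of size $n$ on $\{\pm1\}^d$, and let $\varepsilon\in(0,1/2)$. There is a polynomial setup such that, for every $\varepsilon$-balanced $\mu$, with probability at least $1-\varepsilon$,*
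$$\operatorname{Risk}(\hat f)\le\min_i\operatorname{Risk}\big(A_i(S)\big)+\varepsilon ,$$
*where $S$ is a sample from $\mu$ coupled with the run.*

The proof is in Appendix A.6. We may take the list to consist of all programs shorter than $\log_2 n$ bits, each stopped after $n$ steps and converted to a circuit of polynomial size. The resulting setup depends only on $d$, $n$ and $\varepsilon$. It matches any given polynomial-time two-layer learner once $n$ is a large enough polynomial.

### 3.2 Discussion

A single forward pass computes a two-layer network, so the restriction to two-layer hypotheses in Theorem 3.5 cannot be avoided. Subject to that restriction, and up to polynomial resources, no training algorithm is better than SGD with label-blind augmentation.

This gives a barrier to lower bounds. If $\mathrm P=\mathrm{NP}$, empirical risk minimization over $\mathcal N_{d,q}$ is a learner of polynomial size, and SGD learns this class agnostically. Proving that standard training fails at this task under every polynomial setup would therefore prove $\mathrm P\ne\mathrm{NP}$.

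The theorems describe what standard training can do, and make no claim about what it does with everyday augmentations. Our augmentation is engineered, some of its maps ignore $x$, and the polynomials have large degree. The zero padding also matters, because it makes the initial weights small on the coordinates in use.

### 3.3 Independence from Batch Size and Precision

The results hold for mini-batches of any size $b$, with all bounds polynomial in $b$ as well. They also hold if the weights are rounded to $O(\log(n/\varepsilon))$ bits after each step. Appendix A.8 proves both claims. The result of Karchmer and Malach (2025) assumes gradients that are coarse relative to the batch size, so it does not apply here.

### 3.4 Extending to Arbitrary Hypotheses

The two-layer restriction disappears if the network may read its own outputs. Extend $x$ by a constant coordinate and a *scratchpad* with cells $0,\dots,G$. Each cell has a flag bit and a value bit, both initially $-1$. To classify $x$, for $i=0,\dots,G$ evaluate the network, write its sign into cell $i$, and set that cell's flag to $+1$. The last value written is the prediction. Training examples always carry the blank scratchpad.

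**Theorem 3.6 (Universality).** *Let $A$ be a circuit of size at most $n$ that maps a sample to an arbitrary NAND circuit with $G$ gates on $\{\pm1\}^d$, where $d,m,G\le n$. For every $\varepsilon\in(0,1/2)$ there is a polynomial setup with the following property. For every $\varepsilon$-balanced $\mu$, with probability at least $1-\varepsilon$, the classifier decoded from $\hat f$ has error at most that of $A(S)$ plus $\varepsilon$, where $S$ is a sample from $\mu$ coupled with the run.*

The proof is in Appendix A.6. In particular, every class that is PAC learnable in polynomial time is learned in this way.

### 3.5 Prior Work

Abbe and Sandon (2020) introduced the plan of making SGD store a sample and then run an algorithm on it. Abbe et al. (2021) extended it to mini-batches. In their networks, designed subnetworks perform the computation. Here all hidden neurons are exchangeable, and the computation takes place in the training dynamics.

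Chatziafratis et al. (2019) showed that online gradient descent can execute circuits when it is fed a designed sequence of labeled examples. The idea of using examples as instructions is theirs. They choose the order, the labels and the initial weights. We choose none of these, and our procedure must also acquire a sample from an unknown distribution.

Two smaller ingredients have precedents. One-way gadgets in undirected threshold graphs appear in P-completeness proofs such as that of Anderson and Mayr (1984). Evaluating a circuit one token at a time follows Malach (2024), whose learning results use supervised intermediate steps.

The question of Feldman et al. (2026) concerns training without augmentation. Our theorems cover all efficient learners but use augmentation, so they do not formally imply separations in that setting.

## 4 Consequences for Kernel Machines

For single-example steps, the expansion of Bell et al. (2023) reads
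$$f_{\theta_T}(z)=f_{\theta_0}(z)+\sum_{t<T}C_t(z),$$
$$C_t(z)=-\eta\,y_t\,\ell'\big(y_tf_{\theta_t}(z_t)\big)\int_0^1\big\langle\nabla f_{\theta_t+u(\theta_{t+1}-\theta_t)}(z),\nabla f_{\theta_t}(z_t)\big\rangle\,du .$$
The integral is the EPK of step $t$. The network is continuous and piecewise polynomial along each segment, so
$$C_t(z)=f_{\theta_{t+1}}(z)-f_{\theta_t}(z). \tag{2}$$
By Theorem 3.4, the output of every odd learner is within $\varepsilon$ of such an expansion for a standard network. The two corollaries below are proved in Appendix A.7.

### 4.1 Comparing with Fixed Kernels

For nonempty $J\subseteq[d]$, let $\chi_J(x)=\prod_{i\in J}x_i$. The network also receives a constant coordinate.

**Corollary 4.1.**

*(a) One setup, polynomial in $d/\varepsilon$, learns every parity under every $\varepsilon$-balanced distribution, with error at most $\varepsilon$ and probability at least $1-\varepsilon$. For uniform inputs it achieves $\max_x|\hat f(x)-\chi_J(x)|\le\varepsilon$ with the same probability.*

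*(b) Let $J$ and the inputs be uniform. Let $\hat h$ be any kernel machine with a bias and $T$ centers, where the kernel and centers are chosen without the labels and the coefficients are arbitrary. Then*
$$\mathbb E\big(\hat h(x)-\chi_J(x)\big)^2\ge1-\frac{T+1}{2^d-1},\qquad \Pr\big[\hat h\chi_J>0\text{ everywhere}\big]\le\frac{(T+1)^2}{2^d-1}.$$

Part (b) allows any label-blind augmentation of the centers. The exponential gap is therefore due to the dependence of the path kernel on the labels.

### 4.2 Path Kernels and Sample Importance

It is natural to read $C_t$ as the influence of example $t$. This reading can fail completely.

**Corollary 4.2.** *The setup of Theorem 3.4 can be chosen so that, on the same event of probability at least $1-\varepsilon$,*
$$\sum_{t:\ \Phi_t\text{ is not a constant map}}\big|C_t(\operatorname{pad}(x))\big|\le\varepsilon\qquad\text{for every }x .$$

The sum includes every step whose input depends on the data, and in particular the $m$ examples that determine $A(S)$. The expansion assigns the prediction almost entirely to steps at which $x_t$ was discarded. The informative examples act by changing the kernel at later steps, and their own terms do not record this effect.

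## 5 Conclusion and Outlook

A standard architecture, random initialization, cross-entropy loss and plain SGD do not by themselves restrict what can be learned efficiently. The exact kernel representation holds even when the network is performing Gaussian elimination. A theory that explains learning through path kernels must therefore use properties of the input distribution, and must account for how the kernel itself is formed.

Three questions remain open. Can a deterministic embedding replace the augmentation for all distributions? Can a deep network replace the autoregressive readout? How much of this power survives under the augmentations used in practice?

## A Appendix

Sections A.1–A.5 prove Theorem 3.4. Fix an odd learner $A$, and put
$$\delta=\frac\varepsilon{20},\qquad k=\Big\lceil\frac{24q^3d^2}{\delta^4}\Big\rceil,\qquad L=\log_2q+\Big\lceil\log_2\frac k\delta\Big\rceil,\qquad N=2\Big\lceil\frac m\delta\Big\rceil .$$
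"Polynomial" means polynomial in $n/\varepsilon$, and norms are Euclidean. We write $a_j$ for the initial output weights, $s_j$ for their signs, and $a_{j,t},w_{j,t}$ for the weights at time $t$. We identify $[q]$ with $\{0,1\}^{\log_2q}$.

### A.1 The Learner Becomes a Register Program

We define a finite set $\mathcal R$ of *registers*, each with a level in $\{1,2,3,4\}$. Some registers are called *locks*. A *state* is a vector $R\in\mathbb R^{\mathcal R}$, and $e[X]$ is the unit vector of register $X$.

An *instruction* $I=(p,r,c)$ has a level $p\in\{1,\dots,5\}$, a read vector $r$ supported on levels below $p$, and a write vector $c$ supported on level $p$. Its *score* in state $R$ is
$$r\cdot R-c^\top MR. \tag{3}$$
The symmetric matrix $M$ is block diagonal with respect to levels. On levels 1, 2 and 4 it is diagonal, with entry $1$ on locks and $0$ elsewhere. Its level 3 block is given below.

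**Level 1: random bits.** There are locks $b_1,\dots,b_L$. The instruction named $l$ has $r=0$ and $c=e[b_l]$.

**Level 2: the sample.** Each *slot* $i\in[m]$ has a register $\mathrm{lock}_i$ and $N$ *cells*, each consisting of $d+1$ registers. On input $x$, the instruction named $(i,\tau)\in[m]\times[N]$ has
$$r=\kappa\sum_{l=1}^L e[b_l],\qquad c=e[\mathrm{lock}_i]+\big((1,x)\text{ placed in cell }\tau\text{ of slot }i\big).$$
The constant $\kappa\in(0,1)$ is fixed in A.2.

We will show that this level ends in the following form. Every lock equals $\frac12$. Every cell entry lies in $\{0,\pm\frac12,\pm1\}$. In slot $i$, exactly one cell $\tau_i$ has first entry $\pm\frac12$, and it holds $-\frac12y_i^*(1,x_i)$ for some example $(x_i,y_i^*)$. Such a state *encodes* the sample with examples $(x_i,y_i^*)$ and coins $\tau_i\bmod2$.

At higher levels, a constant term in $r\cdot R$ means that multiple of $2R(\mathrm{lock}_1)$.

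**Level 3: the computation.** The *literals* are the tests $R(X)>v$ and $R(X)<v$, for cell registers $X$ and $v\in\{\pm\frac14,\pm\frac34\}$. They determine all cell entries. For $\rho\in[q]$, $\nu\in[d]$ and $v\in\{-q,\dots,q\}$, consider the predicate

> on the encoded sample, $A$ outputs $u^+_{\rho,\nu}=v$.

These predicates are computed from the literals by a circuit of polynomial size. The literals come in complementary pairs, so by De Morgan's laws we may use only AND and OR gates of fan-in two. Let $g_{\rho,\nu,v}$ be the output gates.

Form a graph with one node for each literal, one for each gate, and one *relay* for each wire. Join each relay to the source of its wire with weight $2$, and to the target with weight $1$. Let $W$ be the symmetric weight matrix, and let $\Lambda$ be $2$ plus its largest row sum. Each node $g$ is a lock, and the level 3 block of $M$ is $\Lambda I-W$.

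The instruction named $g$ has $c=e[g]$ and
$$r\cdot R=\begin{cases}R(X)-v&\text{for the literal }R(X)>v,\\ v-R(X)&\text{for the literal }R(X)<v,\\ -1/2&\text{for an OR gate},\\ -3/2&\text{for an AND gate or a relay}.\end{cases}$$
Its score is $r\cdot R+\sum_{g'}W_{gg'}R(g')-\Lambda R(g)$.

**Level 4: the output.** There are registers $o_1,\dots,o_d$, and one lock for each triple $(\rho,\nu,v)$. The instruction with that name has
$$c=e[\mathrm{lock}_{\rho,\nu,v}]+v\,e[o_\nu],$$
$$r\cdot R=R(g_{\rho,\nu,v})-\frac12-\sum_{l:\rho_l=0}R(b_l)-\sum_{l:\rho_l=1}\big(1-R(b_l)\big),$$
where $l$ ranges over $1,\dots,\log_2q$.

**Level 5: ordinary examples.** On input $x$, the only instruction has $r=2\sum_\nu x_\nu e[o_\nu]$ and $c=0$.

Finally, $M=Q^\top Q$ for an integer matrix $Q$ of polynomial size. To see this, note that $\Lambda I-W$ is a weighted graph Laplacian plus a positive integer diagonal. The rows of $Q$ can therefore be taken to be vectors $e[g]-e[g']$ and $e[X]$, with repetitions.

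### A.2 The Program Becomes an Augmentation

**Probabilities.** Let $K$ be the largest number of names on any level. Put $T_0=0$. For $p=1,\dots,4$, let $\pi_p$ be the largest power of two not exceeding $\delta/(K(T_{p-1}+1))$, and put
$$\Delta_p=\Big\lceil\frac{\ln(8K^2/\delta)}{\varepsilon\pi_p}\Big\rceil,\qquad T_p=T_{p-1}+4K\Delta_p .$$
Set $T=T_4$. There are only four levels, so $T$ is polynomial. We divide $[T_{p-1},T_p)$ into $4K$ *rounds* of length $\Delta_p$.

At every step, each name of level $p\le4$ is drawn with probability $\pi_p$. The remaining probability, at least $1-4\delta$, goes to level 5.

**Scales.** We use $D_0$ coordinates: a block indexed by the rows of $Q$, and four copies of $\mathbb R^{\mathcal R}$ numbered $2,\dots,5$. Let $B$ be a power of two that is at least
$$2^{20},\ T,\ L,\ D_0,\ 2\Lambda,\ 2qd,\ 1/\delta,\ \|r\|,\ \|c\|,\ \|Mc\|$$
for all instructions and all $\kappa\in(0,1)$. Lemma A.1 imposes one further polynomial lower bound on $B$. Set
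$$(\lambda_1,\dots,\lambda_5)=(B^{160},B^{36},B^{24},B^{12},1),$$
$$\gamma=B^{-6},\qquad\kappa=B^{-44},\qquad\eta=B^{-286},\qquad D=B^{346}.$$
Note that $\sum_{p'>p}\lambda_{p'}\le2\lambda_{p+1}\le2\gamma^2\lambda_p$ for $p\le4$, and that $(\eta D)^{-1/2}=B^{-30}$.

**Vectors.** For $I=(p,r,c)$, define $z(I)\in\mathbb R^D$ by letting $\sqrt\eta\,z(I)$ equal

- $\sqrt{\lambda_p}\,Qc$ on the first block;
- $\sqrt{\gamma\lambda_p}\,r$ on copy $p$, if $p\ge2$;
- $-\sqrt{\lambda_{p'}/\gamma}\;c$ on every copy $p'>p$;
- zero on all other coordinates.

For each name, $z(I)$ is an affine function of $x$ with dyadic coefficients. It is constant on levels 1, 3 and 4. On level 5 it equals $2B^{140}x$ on $d$ coordinates and zero elsewhere. Listing those coordinates first makes it $\operatorname{pad}(x)$. We have thus defined a polynomial setup, and it does not depend on $\mu$.

Write vectors of different levels have disjoint supports, and $M$ is block diagonal. Hence, for $I'=(p',r',c')$,
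$$\eta\,z(I)\cdot z(I')=\begin{cases}-\lambda_p\,r\cdot c'&p'<p,\\[2pt] \lambda_p\,c^\top Mc'+\gamma\lambda_p\,r\cdot r'+\gamma^{-1}\big(\sum_{p''>p}\lambda_{p''}\big)\,c\cdot c'&p'=p,\\[2pt] -\lambda_{p'}\,r'\cdot c&p'>p.\end{cases} \tag{4}$$
In particular,
$$\eta\|z(I)\|^2\le4B^2\lambda_p. \tag{5}$$

### A.3 A Good Event Holds with High Probability

Extend the stream of names and examples to all $t\ge0$. The first step addressed to slot $i$ is its *opening*. Let $(x_i,y_i)$ be the example and $\tau_i$ the cell of that step. Let $\tau_i'$ be the cell of the first later step that is addressed to slot $i$ and has label $-y_i$.

Names are independent of examples. Therefore the examples $(x_i,y_i)$ and coins $\tau_i\bmod2$ form a sample $S$ from $\mu$, independent of the initialization. This is the sample in the theorem. Let $u^\pm_\rho$ be the weights of $A(S)$.

By (4), the level 1 vectors $z^1,\dots,z^L$ are orthogonal and have equal norm. So the variables
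$$Z_{jl}=\sqrt D\;w_{j,0}\cdot z^l/\|z^l\|$$
are independent standard Gaussians. The *role* of neuron $j$ is $\rho(j)=(\mathbf 1[Z_{jl}>0])_{l\le\log_2q}$. Define
$$\operatorname{mass}(s,\rho)=\sum_{j:\,s_j=s,\ \rho(j)=\rho}a_j^2,\qquad \mathcal E_{\rho,\nu,v}=\{j:\rho(j)=\rho,\ u^{s_j}_{\rho,\nu}=v\}.$$

**Lemma A.1.** *For a sufficiently large polynomial $B$, the following all hold with probability at least $1-12\delta$.*

**(G1)** *For each $p\le4$, no instruction of level $p$ occurs before $T_{p-1}$. Every round of $[T_{p-1},T_p)$ contains every name of level $p$ with each of the two labels.*

**(G2)** *$\tau_i\ne\tau_i'$ for every $i$.*

**(G3)** *Every neuron has some $Z_{jl}>0$, and*
$$\sum_{s,\rho}\Big|\operatorname{mass}(s,\rho)-\frac1{2q}\Big|\le\frac\delta{2qd}.$$
*In particular $\sum_ja_j^2\le2$.*

**(G4)** *For all $j$ and $l$, we have $a_j^2\ge4/B$ and $|Z_{jl}|\ge B^{-1/2}$, and $w_{j,0}$ has norm at most $B/\sqrt D$ on the $D_0$ coordinates in use. Each of the sums*
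$$\sum_ja_j[Z_{jl}]_+,\qquad v\sum_{s_j=1}a_j^2-v'\sum_{s_j=-1}a_j^2,\qquad\frac12\sum_{j\in\mathcal E}s_ja_j^2 \tag{6}$$
*either has no nonzero term or has absolute value at least $1/B$. Here $v,v'$ range over $\frac14\mathbb Z\cap(0,\Lambda]$, and $\mathcal E$ ranges over the sets $\mathcal E_{\rho,\nu,v}$.*

*Proof.* For each level, the first part of (G1) fails with probability at most $K\pi_pT_{p-1}\le\delta$. The second fails with probability at most $4K\cdot2K\,e^{-\varepsilon\pi_p\Delta_p}\le\delta$, since $\mu$ is $\varepsilon$-balanced.

The cells $\tau_i$ and $\tau_i'$ are independent and uniform, so (G2) fails with probability at most $m/N\le\delta$.

The first part of (G3) fails with probability at most $k2^{-L}\le\delta$. Each mass has mean $1/(2q)$ and variance at most $3/(2qk)$. The sum in (G3) thus has mean at most $\sqrt{6q/k}\le\delta^2/(2qd)$. By Markov's inequality, the second part fails with probability at most $\delta$.

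The number of conditions in (G4) is a polynomial that does not depend on $B$. The first three kinds fail with probabilities at most $2\sqrt{k/B}$, $B^{-1/2}$ and $D_0/B^2$.

Condition on values of $Z$ with all $|Z_{jl}|\ge B^{-1/2}$. If the first sum in (6) has a nonzero term, it is Gaussian with variance at least $1/(kB)$. It then lies in $(-1/B,1/B)$ with probability at most $\sqrt{k/B}$.

In the other two sums, the coefficients of $a_j^2$ are independent of the magnitudes $|a_j|$, and the nonzero ones have size at least $\frac14$. Condition on everything except one magnitude that appears in the sum. Failure requires the chi-square variable $ka_j^2$ to lie in a given interval of length $8k/B$, which has probability at most $\sqrt{8k/B}$.

A union bound makes (G4) fail with probability at most $\delta$ for a polynomial $B$. ∎

From now on we assume (G1)–(G4). For an instruction $I$ of level $p$, put
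$$\xi_j(I)=\frac{w_{j,0}\cdot z(I)}{\lambda_p|a_j|}.$$
By (5) and (G4),
$$|\xi_j(I)|\le2B^{-27}\lambda_p^{-1/2}. \tag{7}$$
For the level 1 instruction $l$, this quantity is $\xi_{jl}=\zeta Z_{jl}/|a_j|$, where $\zeta=\|z^l\|/(\lambda_1\sqrt D)\ge B^{-110}$. Hence $B^{-111}\le|\xi_{jl}|\le\frac12$.

### A.4 The Ideal Run Computes the Hypothesis

The *ideal run* gives each neuron a state $R_j$, initially zero. At a step with instruction $(p,r,c)$ and label $y$, let $P_j$ be the score (3) in state $R_j$. For the level 1 instruction $l$, add $\xi_{jl}$ to this score. Neuron $j$ is *active* if $P_j>0$. Put
$$F=\sum_js_ja_j^2[P_j]_+,\qquad \psi=\begin{cases}1/2&\text{at an opening},\\ \mathbf 1[yF<0]&\text{otherwise},\end{cases}$$
and update
$$R_j\leftarrow R_j+\alpha_jc,\qquad\alpha_j=-s_j\,y\,\psi\,\mathbf 1[P_j>0]. \tag{8}$$

A step that changes some state is a *write*. At a write other than an opening, active neurons with $s_j=\operatorname{sign}F$ add $c$, and the other active neurons subtract $c$.

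Let $\omega_1=B^{-111}$ and $\omega_p=1/B$ for $p\ge2$.

**Lemma A.2.** *The ideal run has the following properties.*

1. *At every step, $|P_j|\le B$ for all $j$. The same bound holds for all level 5 scores at all times.*
2. *At every step of level $p\le4$ other than an opening, $|P_j|\ge\omega_p$ for all $j$. If some neuron is active, then also $|F|\ge\omega_p$.*
3. *All openings occur in $[T_1,T_2)$, and at those times $1\le\sum_lR_j(b_l)\le L$.*
4. *At time $T$, $(R_j(o_1),\dots,R_j(o_d))=u^{s_j}_{\rho(j)}$.*

*Proof.* Call a level *settled* if no instruction of that level has an active neuron. A settled level never changes again, provided the lower levels do not. We show by induction that level $p$ is settled at time $T_p$. By (G1), its instructions begin only after the lower levels have settled. We use two observations.

*Latching.* Fix an instruction of level 1, 3 or 4. Suppose that the neurons that can be active for it form two groups, one for each sign $s_j$, and that the members of a group are always active together. Suppose also that a group whose lock equals $1$ is inactive.

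Both locks start at $0$. At the first write, the group of sign $\operatorname{sign}F$ must be active, and its lock becomes $1$. The other lock becomes $-1$ or stays at $0$. From then on only the second group can be active. So $F$ has that group's sign, and each further write raises its lock by $1$.

Thus the locks stay in $\{-1,0,1\}$ and there are at most three writes. Neurons of both signs can be active only while both locks are $0$.

*Settling.* Suppose a level admits at most $3K$ writes, and $F\ne0$ whenever a neuron is active at a step other than an opening. Then one of the level's $4K$ rounds contains no write. In that round every name occurs with both labels, so no name has an active neuron. The level is therefore settled.

**Level 1.** The score is $\xi_{jl}-R_j(b_l)$. Neurons with $Z_{jl}<0$ are never active. The others are active exactly when their lock is $0$ or $-1$, so latching applies. All scores have absolute value between $\omega_1$ and $2$.

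If neurons of both signs are active, then $F$ is $\zeta$ times the first sum in (6). If the active neurons have one sign, any one of them gives $|F|\ge a_j^2\xi_{jl}=\zeta|a_j|Z_{jl}\ge\zeta/B$. In both cases $|F|\ge\omega_1$. The level settles with $R_j(b_l)=\mathbf 1[Z_{jl}>0]$. With (G1) and (G3), this proves part 3.

**Level 2.** The score is $\kappa\sum_lR_j(b_l)-R_j(\mathrm{lock}_i)$, and its first term lies in $(0,\frac14)$. At the opening of slot $i$ every neuron is active. Neuron $j$ receives the lock value $-s_jy_i/2$, and its cell $\tau_i$ becomes $-\frac12s_jy_i(1,x_i)$.

Afterwards the active neurons are exactly those with $s_j=y_i$. So $F$ has sign $y_i$, and $|F|\ge\min_ja_j^2/2\ge1/B$. The next write occurs at the first step addressed to this slot with label $-y_i$. It raises the locks of these neurons from $-\frac12$ to $\frac12$ and writes a $\pm1$ vector into their cell $\tau_i'\ne\tau_i$. All locks of the slot are then $\frac12$, and no neuron is active. Apart from the opening, all scores have absolute value between $\frac14$ and $1$.

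The level thus settles in the form described in A.1. Neurons of the same sign have identical level 2 registers. Those with $s_j=1$ encode $S$, and those with $s_j=-1$ encode $\bar S$.

**Level 3.** These instructions read only level 2, so all neurons of one sign evolve identically. We have $|r\cdot R|\le\frac74$. While all locks lie in $\{-1,0,1\}$, the choice of $\Lambda$ makes a node with lock $1$ inactive and a node with lock $-1$ active. By induction on time, latching applies to every node.

Each score is a non-integer multiple of $\frac14$, so its absolute value lies between $\frac14$ and $2\Lambda$. If the active neurons have one sign, then $|F|\ge\min_ja_j^2/4\ge1/B$. If both signs are active, both locks are $0$ and $F$ is a sum of the second kind in (6). So the level settles.

Fix a sign. Call a node *true* or *false* according to its value in the circuit, where a relay has the value of its source. We claim that false nodes are never active. Suppose all false nodes have lock $0$. The relays leaving a false node are false and contribute nothing to its score. Then:

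- A false literal has a negative score.
- A false OR gate has only false incoming relays, so its score is $-\frac12$.
- A false AND gate has at most one true incoming relay, so its score is at most $-\frac12$.
- A false relay receives $0$ from its source and at most $1$ from its target, so its score is at most $-\frac12$.

The claim follows by induction on time.

In the settled state no lock equals $-1$. Suppose some true node has lock $0$, and take the first one in topological order. Its true predecessors have lock $1$, and all its other neighbors contribute nonnegative amounts. Its score is then positive, which is a contradiction.

So the settled locks are the truth values. Since $A$ is odd,
$$R_j(g_{\rho,\nu,v})=\mathbf 1[u^{s_j}_{\rho,\nu}=v].$$

**Level 4.** For the instruction $(\rho,\nu,v)$, we have $r\cdot R_j=\frac12$ if $j\in\mathcal E_{\rho,\nu,v}$, and $-L\le r\cdot R_j\le-\frac12$ otherwise. Neurons outside this set are never active, and latching applies to those inside it. All scores have absolute value between $\frac12$ and $B$.

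If both signs are active, $F$ is a sum of the third kind in (6). If one sign is active, $|F|\ge\min_ja_j^2/2$. So the level settles, with lock $1$ exactly on $\mathcal E_{\rho,\nu,v}$.

For fixed $j$ and $\nu$, exactly one set $\mathcal E_{\rho,\nu,v}$ contains $j$. At all times, $R_j(o_\nu)$ equals $v$ times the corresponding lock. This proves part 4. It also bounds every level 5 score by $2qd\le B$. ∎

### A.5 SGD Follows the Ideal Run

Let $I_t=(p_t,r_t,c_t)$ be the instruction at step $t$, and let $\alpha_{j,t}$ be the ideal coefficient in (8). For the actual run, define
$$\beta_{j,t}=\frac{a_{j,t}}{a_j},\qquad\tilde\psi_t=\frac1{1+\exp(y_tf_{\theta_t}(z_t))},\qquad\tilde\alpha_{j,t}=-s_jy_t\tilde\psi_t\,\beta_{j,t}\,\mathbf 1[w_{j,t}\cdot z_t>0].$$
The SGD updates are exactly
$$w_{j,t+1}=w_{j,t}-\eta|a_j|\,\tilde\alpha_{j,t}\,z_t,\qquad a_{j,t+1}=a_{j,t}+\eta\,y_t\tilde\psi_t\,[w_{j,t}\cdot z_t]_+ . \tag{9}$$

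**Lemma A.3.** *For all $j$ and $t\le T$, $|\beta_{j,t}-1|\le B^{-121}$. In particular $|\tilde\alpha_{j,t}|\le2$.*

*Proof.* Suppose $|\tilde\alpha_{j,t'}|\le2$ for all $t'<t$. By (5), (7) and (9),
$$\frac{|w_{j,t}\cdot z_t|}{|a_j|}\le\lambda_1+2T\cdot4B^2\lambda_1\le9B^{163}.$$
So step $t$ changes $\beta_j$ by at most $9\eta B^{163}=9B^{-123}$. There are at most $B$ steps, and the lemma follows by induction. ∎

For an instruction $I=(p,r,c)$, define the actual score and state at time $t$ by
$$\tilde P_j=\frac{w_{j,t}\cdot z(I)}{\lambda_p|a_j|},\qquad\tilde R_j=\sum_{t'<t}\tilde\alpha_{j,t'}c_{t'}.$$
Then
$$f_{\theta_t}(z(I))=\lambda_p\sum_js_ja_j^2\,\beta_{j,t}\,[\tilde P_j]_+ . \tag{10}$$
Substituting (4) into (9) gives the exact identity
$$\tilde P_j=\xi_j(I)+r\cdot\tilde R_j-c^\top M\tilde R_j+\operatorname{rem}_j, \tag{11}$$
where
$$\operatorname{rem}_j=-\sum_{\substack{t'<t\\p_{t'}=p}}\tilde\alpha_{j,t'}\Big(\gamma\,r\cdot r_{t'}+\frac{\sum_{p'>p}\lambda_{p'}}{\gamma\lambda_p}\,c\cdot c_{t'}\Big)+\sum_{\substack{t'<t\\p_{t'}>p}}\tilde\alpha_{j,t'}\frac{\lambda_{p_{t'}}}{\lambda_p}\,r_{t'}\cdot c .$$
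There are at most $B$ terms, and each inner product has absolute value at most $B^2$. Since $r=0$ on level 1,
$$|\operatorname{rem}_j|\le6\gamma B^3=6B^{-3}\quad(p\ge2),\qquad|\operatorname{rem}_j|\le\frac{4B^3\lambda_2}{\gamma\lambda_1}=4B^{-115}\quad(p=1). \tag{12}$$

**Lemma A.4.** *For all $j$ and $t<T$, the difference $|\tilde\alpha_{j,t}-\alpha_{j,t}|$ is at most $B^{-120}$ if $p_t=1$, and at most $B^{-6}$ if $p_t\in\{2,3,4\}$. Moreover, let $F_t(x)$ be the ideal value of $F$ at time $t$ for the level 5 instruction with input $x$. Then*
$$\big|f_{\theta_t}(\operatorname{pad}(x))-F_t(x)\big|\le5B^{-2}\qquad\text{for all }x\text{ and all }t\le T. \tag{13}$$

*Proof.* Assume the bounds on the coefficients for all steps before $t$. Level 5 steps have $c=0$, so they affect neither $R_j$ nor $\tilde R_j$. Therefore
$$\|\tilde R_j-R_j\|\le B^{-4},\qquad|\tilde R_j(b_l)-R_j(b_l)|\le B^{-119}.$$

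Let $I$ be either $I_t$ or any level 5 instruction, and let $p$ be its level. If $p\ge2$, then (7), (11) and (12) give
$$|\tilde P_j-P_j|\le2B^{-27}+2B^{-3}+6B^{-3}.$$
If $p=1$, the ideal score already includes $\xi_{jl}$, and the difference is at most $B^{-119}+4B^{-115}$. In both cases,
$$|\tilde P_j-P_j|\le\omega_p/B. \tag{14}$$
Now use (10), Lemma A.3, $|P_j|\le B$ and $\sum_ja_j^2\le2$ to obtain
$$\big|f_{\theta_t}(z(I))/\lambda_p-F\big|\le2\big(2\omega_p/B+B^{-120}\big)\le5\omega_p/B. \tag{15}$$
For $p=5$ this is (13). It remains to compare the coefficients at step $t$ when $p=p_t\le4$.

*Case 1: the step is not an opening.* By (14) and Lemma A.2(2), the same neurons are active in both runs. If there are none, all coefficients vanish.

Otherwise $|F|\ge\omega_p$. By (15), $f_{\theta_t}(z_t)$ has the sign of $F$ and absolute value at least $\lambda_p\omega_p/2\ge B$. Hence $|\tilde\psi_t-\psi|\le e^{-B}$, and
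$$|\tilde\alpha_{j,t}-\alpha_{j,t}|\le e^{-B}+B^{-121}\le B^{-120}.$$

*Case 2: the step opens slot $i$.* Here we use (11) directly. No earlier step was addressed to this slot. So $c^\top M\tilde R_j=0$, and $c\cdot c_{t'}=0$ for all $t'<t$. Since $t<T_2$, no instruction of level 3 or 4 has occurred. Level 5 read vectors are orthogonal to $c$. Only the terms containing $r\cdot r_{t'}$ remain, so
$$|\operatorname{rem}_j|\le2B\gamma\kappa^2L\le\kappa/8.$$
By (7), $|\xi_j(I_t)|\le2B^{-45}\le\kappa/8$. By Lemma A.2(3), $r\cdot\tilde R_j$ is within $\kappa/8$ of the interval $[\kappa,\kappa L]$. Thus
$$\kappa/2\le\tilde P_j\le2\kappa B,$$
and every neuron is active, as in the ideal run.

By (10), $|f_{\theta_t}(z_t)|\le8\lambda_2\kappa B=8B^{-7}$. The logistic function is $\frac14$-Lipschitz, so $|\tilde\psi_t-\frac12|\le2B^{-7}$. Therefore
$$|\tilde\alpha_{j,t}-\alpha_{j,t}|\le2B^{-7}+B^{-121}\le B^{-6}.$$
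This completes the induction. ∎

**Proof of Theorem 3.4.** By Lemma A.2(4),
$$F_T(x)=2\sum_{s,\rho}s\,\operatorname{mass}(s,\rho)\,[u^s_\rho\cdot x]_+ .$$
Each ReLU here is at most $qd$. Comparing with (1) and using (G3) gives $|F_T(x)-A(S)(x)|\le\delta$. By (13),
$$|\hat f(x)-A(S)(x)|\le\delta+5B^{-2}\le\varepsilon$$
for all $x$. By Lemma A.1, this holds with probability at least $1-12\delta\ge1-\varepsilon$. ∎

### A.6 Validation Makes Any Learner Odd

**Proof of Theorem 3.5.** Ignoring examples and duplicating units lets us assume that all learners have the same $m$ and $q$. Negating a network means exchanging $u^+$ and $u^-$.

Define a learner $A^*$ that takes $S$ and an independent validation set. It forms the $2n$ candidates
$$h_{i,+1}=A_i(S),\qquad h_{i,-1}=-A_i(\bar S),$$
and returns the one with the least validation loss. The loss depends only on $yh(x)\in\frac1q\mathbb Z\cap[-qd,qd]$, and is read from a table accurate to $\varepsilon/8$. Ties among candidates $h_{i,\sigma}$ are broken by the lexicographic order of $(i,\sigma y^\circ)$, where $y^\circ$ is the first validation label.

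After all labels are negated, the candidate with index $(i,-\sigma)$ is $-h_{i,\sigma}$. It has the same validation loss and the same tie-breaking key as $h_{i,\sigma}$ had before. So $A^*$ is odd.

The losses are bounded by $qd+1$. By Hoeffding's inequality, a validation set of polynomial size estimates all $2n$ risks to within $\varepsilon/8$ with probability at least $1-\varepsilon/2$. The selected candidate then has risk within $\varepsilon/2$ of the best.

Apply Theorem 3.4 to $A^*$ with accuracy $\varepsilon/(2q)$. For cross-entropy, the conclusion follows because $\ell$ is 1-Lipschitz. For classification error, $yh(x)>0$ implies $yh(x)\ge1/q$, and hence $y\hat f(x)>0$. ∎

**Proof of Theorem 3.6.** Let $+1$ mean true, and let $v_0,\dots,v_G$ be the value bits of the scratchpad. Number the gates of a NAND circuit $C$ in topological order, with the output last. Read the value of gate $i$ from the scratchpad as $v_0v_i$. Define
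$$h_C=1-2\sum_{i=1}^G\sum_{\sigma=\pm1}\mathbf 1\big[\text{flag}_{i-1}=1,\ \text{flag}_i=-1,\ v_0=\sigma,\ \text{both inputs of gate }i\text{ are true}\big].$$
Once $\sigma$ is fixed, each indicator is a conjunction of five $\pm1$ literals $l_1,\dots,l_5$, so it equals $[l_1+\dots+l_5-4]_+$. Thus $h_C$ is a two-layer network of polynomial size. Round it to within $\frac14$ in the normal form (1).

Consider decoding with any function within $\frac12$ of $\sigma h_C$, where $\sigma=\pm1$. The first value written is $v_0=\sigma$. By induction, $v_i$ is $\sigma$ times the value of gate $i$. The prediction is therefore $\sigma C(x)$.

Now repeat the preceding proof with the rounded candidates $h_{A(S)}$ and $-h_{A(\bar S)}$, scoring each by the validation error of its decoded classifier. Negating a candidate negates that classifier, so the resulting learner is odd. Theorem 3.4 with accuracy $\varepsilon/2<\frac14$ approximates the selected network on the whole extended cube, including scratchpads that never appear in training. So $\hat f$ decodes to the same classifier as the selected candidate. ∎

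### A.7 Proofs of the Kernel Corollaries

**Proof of Corollary 4.1.** (a) Use Gaussian elimination over $\mathbb F_2$ to find a signed parity consistent with the examples $(x_i,y_1y_i)$, and output $y_1$ times a network that computes it. If there is none, output zero. This learner is odd.

The network exists because, with $H=\frac12\sum_{i\in J}(1-x_i)$,
$$\chi_J(x)=1-2[H]_++4\sum_{l=1}^{|J|-1}(-1)^{l+1}[H-l]_+ .$$
After the outer coefficients are absorbed, there are $O(d)$ units with integer weights of size $O(d)$. Splitting each unit into a suitable power-of-two number of copies puts it exactly in the form (1), with $q=O(d^2)$.

There are $2^{d+1}$ signed parities. With $m=O((d+\ln(1/\varepsilon))/\varepsilon)$ examples, every consistent one has error at most $\varepsilon$, except with probability $\varepsilon/2$. Under the uniform distribution, distinct signed parities disagree on at least half the cube, so the output is then $\chi_J$ itself. Apply Theorem 3.4 with accuracy $\varepsilon/2$.

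(b) This part is a standard dimension argument. The predictor lies in a space $V$ of dimension at most $T+1$ that is independent of $J$. The parities are orthonormal, so the squared norms of their projections onto $V$ sum to at most $T+1$. This gives the first bound.

Forster (2002) proved that a real matrix with the strict sign pattern of a matrix $X\in\{\pm1\}^{n_1\times n_2}$ has rank at least $\sqrt{n_1n_2}/\|X\|_{\mathrm{op}}$. If the rows of $X$ are $n_1$ distinct parities, then $n_2=2^d$ and $\|X\|_{\mathrm{op}}=2^{d/2}$. So $V$ sign-represents at most $(T+1)^2$ parities, which gives the second bound. ∎

**Proof of Corollary 4.2.** The ideal output $F_t(x)$ depends only on the registers $o_\nu$, and these change only at level 4. By (2) and (13), every other step has $|C_t(\operatorname{pad}(x))|\le10B^{-2}$. All level 4 maps are constant. The sum in the corollary is therefore at most $10TB^{-2}\le10/B\le\varepsilon$. ∎

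### A.8 Mini-Batches and Rounding

**Mini-batches.** For the mean loss over $b$ examples, use step size $b\eta$. A batch step is then the sum of $b$ updates of the form (9), all evaluated at the start of the batch. Continue to index time by examples.

Choose a power of two $\vartheta\le\delta/(2Tb)$. Multiply every $\pi_p$ by $\vartheta$ and every round length by $1/\vartheta$. Round the new horizon up to a multiple of $b$, and choose $B$ afterwards. The estimates for (G1) are unchanged. The probability that some batch contains two instructions of level at most 4 is at most
$$(2T/\vartheta)\,b\,(4\delta\vartheta)^2\le\delta,$$
where $T$ is the original horizon. The total failure probability is still below $\varepsilon$.

Outside this event, the only change in A.5 is that the sums over $t'<t$ omit earlier examples of the current batch. At a step of level at most 4, the omitted examples have level 5 and $c=0$. So $\tilde R_j$ is unchanged, and all bounds on $\operatorname{rem}_j$ still hold.

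**Rounding.** Suppose each step adds an arbitrary error of norm at most $B^{-200}$ to each $w_j$ and $a_j$. By (5) and (G4), the accumulated error adds at most $2B^{-54}\lambda_p^{-1/2}$ to (11), and at most $B^{-198}$ to $\beta_{j,t}$. These amounts fit within the slack in Lemmas A.3 and A.4. Since $D=B^{346}$, rounding every weight to a multiple of $B^{-400}$ meets this bound, and it takes $O(\log(n/\varepsilon))$ bits per weight.
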